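# How long can a continually adapting system remember drifting patterns?

Claude

*Autonomous unpublished manuscript*

**Abstract**

A learning system is taught the classes of $n$ Gaussian patterns once. The patterns then drift, with correlation $e^{-\tau}$ from one round of presentations to the next, and are shown in random order with no training signal. The system may adapt in any way, but carries one of at most $e^s$ states between rounds. It is proved that in high dimension the least possible error rate after $L$ rounds is asymptotically

$$\frac12\sqrt{\Big(1-\frac{s}{4n\sinh^2\tau\;\ln\min\{L,\sqrt{nL}\}}\Big)_+}\,.$$

The lower bound holds in every dimension. In particular, no form of error correction prevents forgetting when the memory per pattern is bounded. For $L\ge n$, a single continually adapting neuron comes within a constant factor of the least possible memory.

*Keywords:* Forgetting; Memory capacity; Neural networks; On-line training; Representational drift

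## 0. Introduction

A network that never stops adapting can use its own responses in place of a teacher. Hirsch [8] analyzed such a network. He proved that it retains a fixed set of nearly orthogonal patterns, each taught once, as long as every pattern keeps recurring.

He also raised two wider questions. One concerns the constraints that must hold in *any* system of this kind among the number of patterns, the time for which they are remembered, and the frequency of repetition. The other is how far such systems can follow nonstationary inputs.

These questions belong together. When patterns are fixed, a net that has learned them can simply stop adapting. When they drift it must keep adapting, and it then risks learning its own mistakes. This situation arises in cortex, where the activity associated with a familiar task changes from day to day [6].

One might hope to avoid forgetting by error correction. A memory with fixed addresses can be protected against steady noise, at bounded redundancy, for a time that grows without bound with its size [18]. But a drifting pattern has no address other than the pattern itself, and we shall see that this changes the answer.

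We find the exact asymptotic relation among five quantities: the number $n$ of patterns, the memory $s$, the drift $\tau$ between rounds, the number $L$ of rounds since training, and the error rate. It is expressed through

$$\Theta=\frac{s}{4n\sinh^2\tau},\qquad \Lambda=\ln\min\{L,\sqrt{nL}\}. \tag{1}$$

When $\Lambda\le\Theta$, almost all classes can be remembered. When $\Lambda>\Theta$, the best error rate is $\frac12\sqrt{1-\Theta/\Lambda}$. This is the content of Theorems 4.2 and 4.3. The lower bound assumes nothing about architecture, learning rule or computing power. Theorem 4.4 treats a neuron obtained by changing one term in Hirsch's equations.

Section 1 describes the model. Section 2 develops two facts valid for every learner. Section 3 uses them to obtain an explicit bound from the confusion of two patterns. The main theorems are in Section 4; they are discussed in Section 5 and proved in Section 6.

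### 0.1. Comparison with earlier work

Rule and O'Leary [15] showed in network models that Hebbian and homeostatic plasticity can let a readout follow a drifting code without external feedback. Kumar, Ma and Liang [9] and Wang, Li and Zhao [20] bounded the error of self-training along a slowly changing sequence of distributions. These results concern particular rules.

Memory lower bounds for arbitrary learners are known for linear prediction [3] and for continual learning [2]. There the examples are labelled and do not drift.

The closest mathematical model is the matching of two shuffled, correlated point sets [4, 10, 16]. In that work both sets are known in full. Kunisky and Niles-Weed [10] also formulate tracking over many steps, with a conjecture for iterated matching in fixed dimension. Here the obstacle is finite memory, and the bound must cover every way of passing information from round to round. I know of no earlier determination of the optimal error or lifetime in this setting.

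Several tools are borrowed. The construction uses the binning of Wyner and Ziv [21]. Proposition 2.1 is akin to bounds on common randomness [1]. Coupling one coordinate at a time goes back to Marton [11] and Talagrand [17]. Revealing some variables until one more has little influence is the pinning method [13]; a related influence argument appears in [14]. Hebbian learning with decay is classical [12].

## 1. A neuron and its drifting inputs

Hirsch's neuron has an output $y$, a weight vector $M\in\mathbf R^d$, an input $P$ and a training signal $I\in\{-1,0,1\}$. Its equations are

$$\frac{dy}{dt}=-y+g(M\cdot P+I), \tag{2}$$

$$\frac{dM}{dt}=\lambda(-M\cdot P+y)P, \tag{3}$$

where $g(x)=\max\{-1,\min\{1,\kappa x\}\}$.

Eq. (3) never erases components of $M$ orthogonal to the current input, and under unending drift they can accumulate. Consider one unit pattern of class $+1$ that turns in a plane through a small angle $\delta$ between presentations, and start with $M=P$. In the limit of long presentations, each correct response replaces $M$ by $M+(1-M\cdot P)P$. After $k$ of them, the next presentation begins with

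$$M\cdot P=-1+(1+\cos\delta)\cos^k\delta ,$$

which is eventually negative. We therefore replace (3) by

$$\frac{dM}{dt}=\lambda(-M+yP). \tag{4}$$

We now specify the inputs. Let $n$ be even, and let the classes $\ell_1,\dots,\ell_n\in\{-1,1\}$ be uniformly random subject to $\sum\ell_i=0$. In round $t=0,1,\dots$ the patterns are $X_1(t),\dots,X_n(t)\in\mathbf R^d$, where

$$X_i(t+1)=rX_i(t)+\sqrt{1-r^2}\,Z_i(t),\qquad r=e^{-\tau}\in(0,1). \tag{5}$$

The $X_i(0)$ and $Z_i(t)$ are independent standard Gaussian vectors, independent of the classes. Thus each pattern is an Ornstein–Uhlenbeck process sampled at intervals $\tau$. We put

$$\beta=\frac r{\sqrt{1-r^2}},\qquad\text{so that}\qquad \Theta=\frac{\beta^2s}{n(1-r^2)} .$$

A *learner of size $s$* has a state $m_t$ in a set of at most $e^s$ elements, and operates as follows:

- In round 0 it receives the pairs $(X_i(0),\ell_i)$ in uniformly random order, and chooses $m_0$.
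- In round $t\ge1$ it receives the vectors $X_i(t)$ in a fresh uniformly random order, without indices or classes. From these and $m_{t-1}$ it guesses the class of each vector and chooses $m_t$.

The rules are arbitrary measurable ones. They may be random, may depend on $t$, and may examine a whole round at once. Only what is carried between rounds is counted. A permanent random seed independent of the data is also free; in proving lower bounds we fix its value.

We denote by $\operatorname{err}(L)$ the expected fraction of wrong guesses in round $L$. Because the orders are random, the joint law of classes, patterns and states is invariant under permutations of the index $i$. We call this *exchangeability*.

## 2. Entropy analysis

For a random vector $\xi$ and a random variable $R$, let $D(\xi\mid R)$ be the expected relative entropy of the conditional law of $\xi$ with respect to the standard Gaussian law. It is nonnegative and invariant under orthogonal maps. We use the following standard facts.

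- **(D1)** $D(\xi_1,\xi_2\mid R)=D(\xi_1\mid R)+D(\xi_2\mid\xi_1,R)$.
- **(D2)** $D(\xi\mid R,R')-D(\xi\mid R)$ is nonnegative. It is zero if $R'$ is independent of $(\xi,R)$, and at most $\ln k$ if $R'$ takes $k$ values.
- **(D3)** A standard Gaussian vector conditioned on an event of probability $\pi$ has $D\le\ln(1/\pi)$.
- **(D4)** If $Z$ is standard Gaussian and independent of $(\xi,R)$, then $D(r\xi+\sqrt{1-r^2}Z\mid R)\le r^2D(\xi\mid R)$. This is the integrated form of Gross's logarithmic Sobolev inequality [7].
- **(D5)** One can couple $(\xi,R)$ with a standard Gaussian $W$, independent of $R$, so that $\mathbf E|\xi-W|^2\le2D(\xi\mid R)$. This is Talagrand's inequality [17], applied for each value of $R$.

Let $X=(X_1,\dots,X_n)$ have any law, and put $X_i'=rX_i+\sqrt{1-r^2}Z_i$ with independent Gaussian noise. Declare some indices *pinned*. Set $Y_i=X_i$ if $i$ is pinned and $Y_i=X_i'$ otherwise, and write $Y_{-i}=(Y_j)_{j\ne i}$. By (D2), pinning more indices cannot decrease $D(X_i\mid Y_{-i})$.

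The first fact limits what is known about one pattern once all the others have been seen again.

**Proposition 2.1.** *If $D(X)<\infty$, then*

$$(1-r^2)\sum_{i\text{ not pinned}}D(X_i\mid Y_{-i})\le D(X).$$

*Proof.* Conditioning on the pinned patterns and using (D1), we may assume there are none. Put $W_i=\sqrt{1-r^2}X_i-rZ_i$. The map $(X_i,Z_i)\mapsto(X_i',W_i)$ is orthogonal, so

$$D(X)=D(X',W)\ge D(W\mid X')\ge\sum_iD(W_i\mid X').$$

For the same reason, and by (D4),

$$D(X_i\mid X'_{-i})=D(X_i'\mid X'_{-i})+D(W_i\mid X')\le r^2D(X_i\mid X'_{-i})+D(W_i\mid X').$$

The left side is finite, being at most $D(X_i\mid X_{-i})\le D(X)$. Rearrange and sum. ∎

The second fact is that in some round very little can be lost, even by an observer who knows the state and all the current patterns.

**Proposition 2.2.** *For every learner there is a round $t<L$ with the following property. Write $X=X(t)$, $X'=X(t+1)$, $m=m_t$, and*

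$$u_i=\mathbf E[\ell_i\mid X,m],\qquad u_i'=\mathbf E[\ell_i\mid X',m].$$

*Then*

$$\sum_iu_i=0,\qquad \mathbf E|u_i|\ge1-2\operatorname{err}(L),\qquad \mathbf E(u_i-u_i')^2\le\frac1L. \tag{6}$$

*Proof.* Define $u_i(t)$ and $u_i'(t)$ in this way for every $t<L$. The sequence

$$\ell,\quad (X(0),m_0),\quad (X(1),m_0),\quad (X(1),m_1),\ \dots,\ (X(L),m_{L-1}),$$

followed by the final guesses $\hat\ell$, is a Markov chain. Hence $\mathbf E\,\ell_i\hat\ell_i=\mathbf E\,u_i(t)\hat\ell_i\le\mathbf E|u_i(t)|$. With exchangeability and $\sum\ell_i=0$, this gives the first two assertions for every $t$.

The second moments of $u_i(0),u_i'(0),u_i(1),u'_i(1),\dots$ form a nonincreasing sequence in $[0,1]$, and

$$\mathbf E(u_i(t)-u_i'(t))^2=\mathbf Eu_i(t)^2-\mathbf Eu_i'(t)^2 .$$

One of these $L$ differences is therefore at most $1/L$. ∎

We choose versions of these conditional expectations so that permuting the patterns permutes the $u_i$ and the $u_i'$.

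## 3. Exchanging two patterns

Two patterns of opposite class are confused when the noise carries the pair to a position equally compatible with both assignments. A small memory cannot make the required displacement large. Let $\Phi$ denote the standard normal distribution function.

**Proposition 3.1.** *Let $\sigma\in\{-1,0,1\}$, and suppose $(X_1,X_2,\sigma,R)$ has the same law as $(X_2,X_1,-\sigma,R)$ and is independent of $(Z_1,Z_2)$. Let $\alpha=\Pr(\sigma=1)>0$. Then every guess $\hat\sigma\in\{-1,1\}$ computed from $(X_1',X_2',R)$ satisfies*

$$\Pr(\sigma\hat\sigma=-1)\ge\alpha e^{-x^2-1/2},\qquad x^2=\frac{\beta^2}{\alpha}\big(D(X_1,X_2\mid R)+\ln3\big).$$

*Proof.* Put $\xi=(X_1,X_2)$. The variable $R$ has the same law given $\sigma=1$ as given $\sigma=-1$. By (D2) and symmetry, under either condition $D(\xi\mid R)\le x^2/(2\beta^2)$. Use (D5) to couple both conditional laws to the same $(W,R)$. This gives vectors $\xi^+,\xi^-$ with $\mathbf E|\xi^+-\xi^-|\le2x/\beta$.

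Consider a test between the Gaussian laws with means $r\xi^\pm$ and covariance $(1-r^2)\mathrm{Id}$. Its two error probabilities have sum at least $2\Phi(-\beta|\xi^+-\xi^-|/2)$. By convexity, the expectation of this is at least $2\Phi(-x)$. Finally, $2\Phi(-x)\ge e^{-x^2/2-x}\ge e^{-x^2-1/2}$. ∎

**Corollary 3.2.** *For all $n$, $d$ and $L\ge2$, every learner of size $s$ satisfies*

$$1-2\operatorname{err}(L)\le\frac{16\Theta+9\beta^2+7}{\ln L}.$$

*Proof.* Assume $a=1-2\operatorname{err}(L)>0$, and take the round given by Proposition 2.2. Let $\sigma$ be the sign of $u_1-u_2$ when $|u_1-u_2|>a/2$, and $0$ otherwise. Since $u_1$ is the average of the differences $u_1-u_j$,

$$a\le\mathbf E|u_1-u_2|\le a/2+4\alpha ,$$

whence $\alpha\ge a/8$. By (6), guessing the sign of $u_1'-u_2'$ gives $\Pr(\sigma\hat\sigma=-1)\le16/(a^2L)$.

Take $R=(m,X_3',\dots,X_n')$. Apply Proposition 2.1, given $m$, to $n/2$ disjoint pairs of patterns. As $D(X\mid m)\le s$, we get $\beta^2D(X_1,X_2\mid R)\le2\Theta$. Proposition 3.1 now yields

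$$\ln\frac{a^3L}{128}\le\frac8a\,(2\Theta+\beta^2\ln3)+\frac12 .$$

Multiply by $a$ and use $a\ln(1/a)\le1/e$. ∎

Thus if $s/n$ is bounded, performance falls toward chance on a time scale bounded independently of $n$ and $d$.

## 4. Many drifting patterns

We now state the exact law. Limits are taken under the following assumptions.

**Hypothesis 4.1.**

**Rate of drift:** The number $r\in(0,1)$ is fixed.

**Patterns and rounds:** Both $n$ and $L$ tend to infinity, with no relation between them.

**Memory and dimension:** The numbers $s$ and $d$ vary arbitrarily with $n$ and $L$.

Recall $\Theta$ and $\Lambda$ from (1), and write $z_+=\max\{z,0\}$.

**Theorem 4.2.** *Under Hypothesis 4.1, every learner of size $s$ satisfies*

$$\operatorname{err}(L)\ge\tfrac12\sqrt{(1-\Theta/\Lambda)_+}-o(1).$$

**Theorem 4.3.** *Assume Hypothesis 4.1, and also $d/(n\ln L)\to\infty$. Then there are learners of size $s$ with*

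$$\operatorname{err}(L)\le\tfrac12\sqrt{(1-\Theta/\Lambda)_+}+o(1).$$

In particular, in high dimension the memory needed for a vanishing error rate is asymptotic to $4n\Lambda\sinh^2\tau$.

The last theorem refers to System (2), (4), started at $M=0$, $y=0$. Each input $P=X_i(t)/\sqrt d$ is held for a time $T$, with $I=\ell_i$ in round 0 and $I=0$ thereafter. To make the memory finite, between rounds we reset $y$ to 0 and round $M$ to the nearest point of a cubic lattice of mesh $(nd)^{-1/2}$. The lattice is given a fresh uniform translation each time, taken from the seed.

**Theorem 4.4.** *There are absolute constants $c,C>0$ with the following property. Let*

$$T\ge200/r,\qquad \lambda=1/(nT),\qquad \kappa\ge200n/r .$$

*Then with probability at least $1-CnL\exp(-cr^2d/n)$, throughout rounds $0,\dots,L$:*

*(a) every presentation of pattern $i$ ends with $|y-\ell_i|\le2e^{-T}$;*

*(b) the rounded weight vector lies in the ball $|M|\le7/\sqrt n$, which contains at most $e^{Cd}$ lattice points.*

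Thus order $r^{-2}n\ln(nL)$ weights, with a bounded number of bits per weight carried between rounds, suffice to make no mistake at all with high probability. Surplus input coordinates can be ignored. For fixed $r$ and $L\ge n$, Theorem 4.2 shows that no learner improves on this memory by more than a constant factor.

## 5. Discussion

Forgetting here results from drift, shuffling and finite memory acting together. If the order of presentation were fixed, a list of $n$ bits would serve forever. If memory were unlimited and $d$ large, each pattern could be matched to its predecessor. Near orthogonality is no protection, since Theorem 4.2 holds however large $d$ is.

The law can be solved for the lifetime. If an error rate $\delta\in(0,\frac12)$ is tolerated, then to leading order

$$\ln L=\max\{\Theta_\delta,\ 2\Theta_\delta-\ln n\},\qquad \Theta_\delta=\frac{\Theta}{1-4\delta^2}.$$

The change of slope at $L=n$ has a simple cause. When most rounds contain no ambiguous pattern, an isolated one can be classified by counting, and a mistake requires two at once. The theorems show that no more elaborate check improves the exponent.

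For small $\tau$ we have $\Theta\approx s/(4n\tau^2)$. Doubling the frequency of repetition is therefore worth as much as quadrupling the memory.

The optimal learner retrains a linear classifier on its own outputs, but stores only a hash of the weight vector. It recovers the vector in the next round from the unlabelled patterns. Storing the vector itself would multiply the memory of this construction by $1/(1-r^2)$. When $\Lambda>\Theta$, the learner gives up part of one class at the outset in order to protect the rest.

This learner is designed for a given $L$, examines whole rounds, and searches an exponentially long list. The neuron is efficient and takes its inputs one at a time, but its working precision within a round is not counted. I do not know the exact law when memory is limited at every instant. Non-Gaussian drift, and a teacher who returns occasionally, also remain to be studied.

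## 6. Proofs of theorems

### 6.1. Proof of Theorem 4.2

Passing to subsequences, it is enough to prove the following. If $\Theta/\Lambda\to\rho<\infty$ and $1-2\operatorname{err}(L)\ge a$ for a constant $a\in(0,1]$, then

$$a(2-a)\le\rho. \tag{7}$$

Fix $\eta<a/8$ with $1/\eta$ a positive integer, and put

$$h=\eta^2,\qquad p_0=a/2-2\eta,\qquad \omega=p_0(1-\eta-p_0),\qquad \varepsilon=\frac3{\eta L}.$$

We work in the round given by Proposition 2.2.

**Step 1: two separated groups.** Let $\mathcal A$ be the event $\frac1n\sum|u_i|\ge a-\eta$. By (6) and $|u_i|\le1$, it has probability at least $\eta$. Since $\sum u_i=0$, on $\mathcal A$ at least $p_0n$ of the $u_i$ exceed $\eta$, and at least $p_0n$ are below $-\eta$.

Cut $[-\eta,\eta]$ into $1/\eta$ intervals of length $2h$. Let $z$ be the midpoint of the first one whose interior contains at most $\eta n$ of the $u_i$. Define

$$\sigma_i=\begin{cases}+1&\text{if }u_i\ge z+h,\\-1&\text{if }u_i\le z-h,\\0&\text{otherwise.}\end{cases}$$

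Let $p$ and $q$ be the fractions of indices with sign $+1$ and $-1$. On $\mathcal A$ we have $p,q\ge p_0$ and $p+q\ge1-\eta$. From $(p-p_0)(q-p_0)\ge0$ it follows that

$$pq\ge\omega,\qquad \frac1p+\frac1q\le\frac1\omega. \tag{8}$$

The record $(m,\mathbf 1_{\mathcal A},z,p,q)$ is a function of $(X,m)$, symmetric in the patterns. It takes at most $N=2e^s(n+1)^2/\eta$ values. Those of probability less than $\eta/(3N)$ have total probability at most $\eta/3$. By (6), so do those for which the conditional mean of $(u_1-u_1')^2$ exceeds $\varepsilon$. Hence some value belonging to $\mathcal A$ is of neither kind.

*We condition on that value for the rest of the proof.* Then $X$ is still exchangeable, the noise is still independent of $X$, and

$$\mathbf E\big(u_1-\mathbf E[u_1\mid X']\big)^2\le\varepsilon. \tag{9}$$

The vector $\sigma$ is uniform over the arrangements with the given counts, of which there are at most $3^n$. By (D3), given any value of $\sigma$,

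$$D(X)\le\ln(3N/\eta)+n\ln3=s+O(n). \tag{10}$$

**Step 2: the information in each group.** Put $J=\lceil n/\ln L\rceil$, so that $J=o(n)$. Given $\sigma$, pin $J$ indices of sign $+1$, $J$ of sign $-1$, and all of sign $0$. Let $K_\pm$ be the value of $D(X_i\mid Y_{-i})$, under the law given $\sigma$, for an unpinned $i$ of sign $\pm1$. By exchangeability these two numbers do not depend on the choices made. Proposition 2.1 and (10) give

$$(np-J)K_++(nq-J)K_-\le\frac{s+O(n)}{1-r^2}.$$

By the Cauchy–Schwarz inequality, (8), and $\Lambda\to\infty$,

$$V:=\beta^2\big(\sqrt{K_+}+\sqrt{K_-}\big)^2\le\frac{\rho+o(1)}{\omega}\,\Lambda. \tag{11}$$

**Step 3: one more pinned pattern changes little.** In this step we do not condition on $\sigma$. Let $Y^j$ be the observation with the last $j$ indices pinned, and put $\varphi_j=\mathbf E[u_1\mid Y^j]$. Since $Y^j$ arises from $Y^{j+1}$ by applying independent noise,

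$$\mathbf E(u_1-\varphi_j)^2=\mathbf E(u_1-\varphi_{j+1})^2+\mathbf E(\varphi_{j+1}-\varphi_j)^2 .$$

By (9), there is $j<J$ for which the last term is at most $\varepsilon/J$. Fix this $j$, let $R=(Y^j_3,\dots,Y^j_n)$, and define

$$f_i=\mathbf E[u_i\mid X_1',X_2',R],\qquad f_1^*=\mathbf E[u_1\mid X_1',X_2,R],\qquad f_2^*=\mathbf E[u_2\mid X_1,X_2',R].$$

We fix versions of these functions that are defined everywhere. By exchangeability, for $i=1,2$,

$$\mathbf E(u_i-f_i^*)^2\le\varepsilon,\qquad \mathbf E(f_i^*-f_i)^2\le\varepsilon/J .$$

Consider the events

$$F_i=\{|u_i-f_i^*|\ge h/2\},\qquad G_i=\{|f_i^*-f_i|\ge h/2\}.$$

Given $(X,R)$, the event $F_i$ depends on $Z_i$ alone, while $G_i$ depends on $(Z_1,Z_2)$. Put

$$Q(X,R)=\sum_{i=1}^2\Big(\Pr(F_i\mid X,R)+J\Pr(G_i\mid X,R)\Big).$$

Chebyshev's inequality gives

$$\mathbf EQ\le16\varepsilon/h^2. \tag{12}$$

**Step 4: the exchange.** Fix an arrangement $\sigma$ with $(\sigma_1,\sigma_2)=(1,-1)$, and let $\tilde\sigma$ be obtained by exchanging these two entries. The two arrangements are equally likely, and $R$ has the same conditional law under both.

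The pair $(X_1,R)$ reveals at most $J$ patterns exactly. Pinning and conditioning do not decrease $D$, so given $\sigma$,

$$D(X_1\mid R)\le K_+,\qquad D(X_2\mid X_1,R)\le K_- .$$

Use (D5) to couple $X_1$ to a Gaussian $W_1$, given $R$. Then couple $X_2$ to a Gaussian $W_2$, given $(X_1,R)$ and conditionally independently of $W_1$. The pair $W=(W_1,W_2)$ is standard Gaussian and independent of $R$, and

$$\mathbf E|X_1-W_1|^2\le2K_+,\qquad\mathbf E|X_2-W_2|^2\le2K_- .$$

Do the same for $\tilde\sigma$, with $K_+$ and $K_-$ interchanged, using the same $(W,R)$. In each case, draw the remaining patterns from their conditional law given the first two and $R$.

We obtain $X$, $\tilde X$ and $R$ on one probability space. Here $(X,R)$ has the law given $\sigma$, and $(\tilde X,R)$ has the law given $\tilde\sigma$. Put

$$b_i=\tfrac12\beta(\tilde X_i-X_i),\qquad b=(b_1,b_2).$$

The triangle inequality in $L^2$ gives $\mathbf E|b_i|^2\le V/2$. By Markov's inequality, with probability at least $\eta/2$,

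$$|b|\le B:=\sqrt{(1+\eta)V}.$$

Fix such an outcome, and choose $i\in\{1,2\}$ with $|b_i|\le B/\sqrt2$.

Take a fresh Gaussian pair $Z=(Z_1,Z_2)$. Apply the noise $Z+b$ to $(X_1,X_2)$, and the noise $Z-b$ to $(\tilde X_1,\tilde X_2)$. Both produce the *same* pair $(X_1',X_2')$, and hence the same value of $f_i$. But $u_i(X)$ and $u_i(\tilde X)$ differ by at least $2h$. So for every $Z$, either $F_i$ or $G_i$ occurs for one of the two configurations. One of these four events has probability at least $1/4$.

We now remove the shift. By the Neyman–Pearson lemma, a set of probability at least $1/4$ under a standard Gaussian law shifted by $v$ has probability at least $\Phi(-1-|v|)$ under the unshifted law. For $F_i$, only the shift $\pm b_i$ is involved. Therefore

$$Q(X,R)+Q(\tilde X,R)\ge\min\big\{\Phi(-1-B/\sqrt2),\ J\,\Phi(-1-B)\big\}.$$

Take expectations, and sum over these arrangements $\sigma$ with their probabilities, which total at least $pq\ge\omega$. By (12),

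$$\frac{48}{\eta h^2L}\ge\frac{\omega\eta}2\min\big\{\Phi(-1-B/\sqrt2),\ J\,\Phi(-1-B)\big\}.$$

Hence either $B^2/4\ge(1-o(1))\ln L$, or $B^2/2\ge(1-o(1))\ln(JL)$. Since $JL\ge nL/\ln L$, in both cases $B^2\ge(4-o(1))\Lambda$. Comparison with (11) gives $4\omega\le(1+\eta)\rho$. Letting $\eta\to0$ proves (7). ∎

### 6.2. Proof of Theorem 4.3

Random guessing has error $1/2$. Passing to subsequences, it therefore suffices to obtain error $1/2-p+o(1)$ whenever $p\in(0,1/2]$ and $\rho$ are constants with

$$\Theta/\Lambda\ge\rho>4p(1-p).$$

For a small $\eta\in(0,r^2)$, put

$$\Delta^2=8(1+3\eta)\Lambda/\beta^2,\qquad H=np(1-p)\Delta^2/2 .$$

We take $\eta$ so small that

$$s\ge(1-r^2+4\eta)H. \tag{13}$$

Since $\frac12\ln L\le\Lambda\le\ln L$, the number $H$ is of order $n\ln L$. Thus $n=o(H)$, $\ln L=o(H)$ and $H=o(d)$.

**The learner.** In each round exactly $k=\lfloor pn\rfloor$ patterns are *marked*, and the learner guesses $+1$ on these and $-1$ on the others. In round 0 it marks $k$ patterns of class $+1$. Given the marks, set $v_i=(1-p)\Delta$ for marked $i$ and $v_i=-p\Delta$ otherwise. Then $|v|^2=(2+o(1))H$.

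For each round the seed supplies an independent list of $\lceil e^{(1+\eta)H}\rceil$ independent Gaussian vectors $w\in\mathbf R^d$ with covariance $\mathrm{Id}/d$. Each vector has an independent uniform *tag* in $\{1,\dots,\lfloor e^s\rfloor\}$. Regard the patterns of the current and next rounds as the rows of matrices $X$ and $X'$. Say that $w$ *fits* if

$$|w|^2\le1+\eta\qquad\text{and}\qquad|X_i\cdot w-v_i|\le1\ \text{ for all }i .$$

The learner stores the tag of the first vector that fits.

In the next round it searches that list for a vector with the stored tag satisfying

$$|X'w|^2\ge2(r^2-\eta)H. \tag{14}$$

This test does not depend on the order of the rows. If exactly one such $w$ exists, the learner marks the $k$ patterns with the largest values of $X_i'\cdot w$. If either search fails, it chooses a tag or $k$ marks arbitrarily.

**The vector is recovered.** The singular values of an $n\times d$ standard Gaussian matrix lie within $\sqrt n+x$ of $\sqrt d$, except with probability $2e^{-x^2/2}$ [5]. Hence there is $\delta\to0$ such that, with probability $1-o(1)$,

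$$\|XX^T/d-\mathrm{Id}\|\le\delta \tag{15}$$

in all rounds up to $L$. We show that in each round the probability of a failure occurring together with (15) is $o(1/L)$.

First condition on the marks and on an $X$ satisfying (15). For a vector $w$ of the list, $Xw$ is Gaussian with covariance $XX^T/d$. Its density on the cube $v+[-1,1]^n$ is at least $e^{-(1+o(1))H}$. When $Xw$ lies in this cube, the component of $w$ in the row space of $X$ has squared length $O(H/d)=o(1)$. The orthogonal component is independent of $Xw$, and has squared length at most $1+\eta/2$ with probability $1-o(1)$. So $w$ fits with probability at least $e^{-(1+o(1))H}$, and the probability that no vector fits is $o(1/L)$.

Next, for the chosen vector $w$,

$$X'w=rXw+\sqrt{1-r^2}\,|w|\,\zeta, \tag{16}$$

where $\zeta$ is a standard Gaussian vector in $\mathbf R^n$, independent of $X$, $w$ and the marks. Since $|Xw|^2=(2+o(1))H$, projecting on the direction of $Xw$ shows that (14) fails with probability at most $e^{-cH}=o(1/L)$, for some $c>0$.

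Finally, the list is independent of $X'$. If $X'$ satisfies (15), the Chernoff bound for a $\chi^2$ variable with $n=o(H)$ degrees of freedom shows that each vector satisfies (14) with probability at most $e^{-(r^2-\eta-o(1))H}$. The tags play no part in choosing $w$. By (13), the probability that another vector satisfies (14) and has the stored tag is at most

$$e^{(1-r^2+2\eta+o(1))H-s}\le e^{-(2\eta-o(1))H}=o(1/L).$$

Thus with probability $1-o(1)$ the chosen vector is recovered in every round.

**Few marks move.** Consider the marks that the chosen vector assigns in the next round. By (16), a given $X_i'\cdot w$ falls on the wrong side of the midpoint $r(\frac12-p)\Delta$ with probability at most

$$\exp\Big(-\frac{\beta^2(\Delta-2)^2}{8(1+\eta)}\Big)\le e^{-(1+\eta)\Lambda}$$

for large $L$. Similarly, a given unmarked pattern overtakes a given marked one with probability at most $e^{-2(1+\eta)\Lambda}$.

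Pair each pattern that loses its mark with one that gains a mark. In every pair there has been an overtaking, and so at least one member has crossed the midpoint. The expected number of marks that move is therefore at most

$$n\min\big\{e^{-(1+\eta)\Lambda},\ ne^{-2(1+\eta)\Lambda}\big\}\le nL^{-1-\eta}.$$

Here we use the first term when $L\le n$ and the second when $L>n$. Over $L$ rounds the expected total is $o(n)$, whence $\operatorname{err}(L)\le1/2-p+o(1)$. ∎

### 6.3. Proof of Theorem 4.4

Condition on the classes and on the orders of presentation. Let $\ell$ denote the class of the pattern being presented. We study the *reference trajectory*, in which (2) is replaced by $dy/dt=-y+\ell$. It satisfies (a). If along it

$$\ell\,(M\cdot P+I)\ge1/\kappa \tag{17}$$

at all times, then $g(M\cdot P+I)=\ell$, and by uniqueness it is the true trajectory.

On the reference trajectory, $y$ does not depend on the patterns. At time $u$ into a presentation, $\ell y\ge1-2e^{-u}$. The uniform translations make the rounding errors independent of each other and of the patterns, each uniform on a centered cube of side $(nd)^{-1/2}$. Solving (4), at the start of any presentation we have

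$$M=\frac A{\sqrt d}+U,\qquad A=\sum_{j\ge0}e^{-j/n}c_jX^{(j)}.$$

Here $X^{(0)},X^{(1)},\dots$ are the earlier inputs, most recent first, with classes $\ell^{(j)}$. The vector $U$ is a sum of rounding errors with weights at most $1,e^{-1},e^{-2},\dots$. The coefficients $c_j=\lambda\int_0^Te^{-\lambda(T-u)}y\,du$ satisfy

$$\frac1n\ge\ell^{(j)}c_j\ge\lambda(Te^{-1/n}-2)\ge\frac1{2n}.$$

The factors $e^{-j/n}$ belonging to any one pattern have sum less than 3. So the coordinates of $A$ are independent centered Gaussians of variance at most $9/n$.

Let $P=X/\sqrt d$ be the new input, and put $x=M\cdot P$. Initially $x=A\cdot X/d+U\cdot P$. In round 0 the first term has mean zero. In later rounds the same pattern last occurred with $j<2n$, and all its earlier occurrences contribute with the same sign. Hence

$$\mathbf E\,[\ell A\cdot X/d]\ge\frac{re^{-2}}{2n}\ge\frac r{15n}.$$

The term $A\cdot X/d$ is an average of $d$ independent products of Gaussians, each of subexponential norm $O(n^{-1/2})$. By Bernstein's inequality [19], it differs from its mean by more than $r/(30n)$ with probability at most $2e^{-cr^2d/n}$. Also $|P|^2\le2$ except with probability $e^{-cd}$. Given this, Hoeffding's inequality yields $|U\cdot P|\le r/(60n)$ except with probability $2e^{-cr^2d/n}$.

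Outside these events, a presentation starts with $\ell x\ge-r/(20n)$ in round 0, and with $\ell x\ge r/(60n)$ in later rounds. During the presentation $dx/du=\lambda(-x+y|P|^2)$. The negative part of $\ell y$ has integral at most $1-\ln2<1/2$, so

$$\ell x(u)\ge e^{-\lambda u}\ell x(0)-\frac1{nT}.$$

In round 0 this gives (17), because $I=\ell$. In later rounds $e^{-\lambda u}\ge e^{-1/2}$, and

$$\ell x(u)\ge\frac r{100n}-\frac r{200n}\ge\frac1\kappa .$$

A union bound over the $n(L+1)$ presentations proves (a).

After each rounding, $|U|\le1/\sqrt n$, and $|A|/\sqrt d\le6/\sqrt n$ except with probability $e^{-cd}$. Thus $|M|\le7/\sqrt n$, which is $7\sqrt d$ mesh lengths. The number of lattice points in this ball is at most the volume of a ball of radius $8\sqrt d$ in $\mathbf R^d$, and hence at most $e^{Cd}$. This proves (b). ∎
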